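\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}
\usepackage[top=1in,bottom=1in,left=0.9in,right=0.9in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathsf Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title{Sampling with Schr\"odinger-F\"ollmer drift in a symmetric convex set: query complexity up to a polynomial}
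\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schr\"odinger-F\"ollmer samplers are often analyzed under conditions that make the drift bounded. We determine how hard such targets are to sample, in terms of the set in which the drift takes its values. Let the target have density proportional to $e^F$ with respect to the standard Gaussian distribution, where $F\in C^1(\R^d)$, and let its drift lie in a compact symmetric convex set $K$. Equivalently, $F$ is $1$-Lipschitz for an arbitrary seminorm. For every $K$, every $d$ and every fixed total variation accuracy $\epsilon\le1/4$, we find the logarithm of the worst-case number of value and gradient queries, up to constant factors independent of $K$ and $d$. When $K$ is known, this exponent has the order of one plus the capacity of the Gaussian channel with inputs in $K$, and one fixed Gaussian mixture serves as a proposal for all targets. When $K$ is known only up to a rotation, a local Gaussian width enters as well, and the cost can change from polynomial to exponential in the radius of $K$. The second bound is attained by a single explicit sampler that is given only the accuracy and an upper bound on the exponent. It learns a Gaussian mixture from gradients evaluated at random temperatures. In particular, given $w\ge1$, every target of Gaussian-width gradient complexity at most $w$ can be sampled to fixed accuracy with $e^{\mathcal O(w)}$ queries, in any dimension.
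\end{abstract}

\section{Introduction}
\noindent
Many tasks in Bayesian inference, statistical physics and generative modelling call for samples from a distribution
\begin{equation}\label{eq:target}
\mu(\mathrm dx)\propto e^{-V(x)}\dd x,\qquad x\in\R^d,
\end{equation}
where $d$ is large, $V$ is not convex, and one can only evaluate $V$ and $\nabla V$. Langevin algorithms may need a very long time to move between the modes of such a target. The Schr\"odinger-F\"ollmer sampler (SFS) of Huang et al.\ \cite{Huang} takes another route. Write $V(x)=|x|^2/2-F(x)$, so that the density $g$ of $\mu$ with respect to the standard Gaussian distribution is proportional to $e^F$. SFS discretizes the diffusion
\begin{equation}\label{eq:sfp}
\mathrm dX_t=f(X_t,t)\dd t+\mathrm dW_t,\qquad X_0=0,\qquad f(\cdot,t)=\nabla\ln Q_{1-t}g,
\end{equation}
where $Q_t$ is the heat semigroup. This diffusion has law $\mu$ at time one, however many modes $\mu$ has.

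The difficulty now lies in the drift. It has a closed form for Gaussian mixtures, but in general it must be estimated from evaluations of $g$. Wasserstein error bounds for the resulting samplers were obtained in \cite{Huang,WZ1,LWZ}. Wang and Zhang \cite{WZ2} proved a total variation bound $\mathcal O(dh|\ln h|+d/M)$ for step-size $h$ and $M$ Monte Carlo samples per step, which amounts to $\tilde{\mathcal O}(d^2/\epsilon^2)$ evaluations at accuracy $\epsilon$. They assume that $g$ is bounded below and that $g$ and its first three derivatives are Lipschitz. Their experiments also suggest that raising the temperature, that is, the variance of the Gaussian noise, helps the sampler to find the modes.

These hypotheses force the drift to be bounded, and $|f|\le L$ holds exactly when $F$ is $L$-Lipschitz. For this class, Vence-Nogueira \cite{VN} recently showed that the optimal expected number of value queries, in the worst dimension, is of order $Le^{L^2/8}$. The radius $L$ is, however, a crude description of the drift. If the drift stays in a low-dimensional subspace, or in the thin ellipsoid produced by a smooth Gaussian prior, one expects a much smaller cost. A black-box sampler does not usually know this subspace or ellipsoid. This leads to the following question.

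\medskip
{\it If the Schr\"odinger-F\"ollmer drift is confined to a set $K$, how many evaluations of the target does sampling require, and what is the price of not knowing $K$?}
\medskip

We answer both parts for every compact symmetric convex set $K$, up to constant factors in the exponent. The answer involves three radii: the Euclidean radius $D$ of $K$, the radius $r_e$ at which the metric entropy $\ln N(K,r)$ falls below $r^2$, and the radius $r_w$ at which the Gaussian width of $K\cap\{|x|\le r\}$ falls below $r^2$ (see Definition \ref{def:radii}). For $F\in C^1(\R^d)$ and a fixed total variation accuracy $\epsilon\le 1/4$, the results are as follows.
\begin{itemize}
\item When $K$ is known, the worst-case number of queries is $\exp(\Theta(\Gamma(K)))$ for large $\Gamma(K)$, where
\[
\Gamma(K)=r_e^2\asymp1+\Capa(K)
\]
and $\Capa(K)$ is the capacity of the Gaussian channel with inputs in $K$. The upper bound uses only values of $F$ at independent draws from a Gaussian mixture that depends on $K$ alone. The lower bound holds for all adaptive algorithms using values and gradients.

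\item When $K$ is known only up to a rotation, the worst-case number of queries is $\exp(\Theta(\Gamma_*(K)))$ for large $\Gamma_*(K)$, where
\[
\Gamma_*(K)=\max\big\{r_e^2,\ \min\{r_w^2,D^2\}\big\}.
\]
One explicit sampler attains this bound for all $K$. It receives no information on $K$ except an upper bound on $\Gamma_*(K)$. It evaluates gradients at random temperatures and uses them to place the centers of a Gaussian mixture.

\item High temperatures cannot be avoided in the second setting. For large $D$, an accurate algorithm whose queries on the Gaussian target have length at most $\sqrt{\beta d}$, the typical length at temperature $\beta\ge1$, needs at least $\frac14e^{D^2/(32\beta)}$ queries. When $K$ is a segment, the unrestricted cost is polynomial in $D$.
\end{itemize}
For example, an $L$-Lipschitz function $F$ of $k$ unknown orthogonal directions, with $L\ge1$, has exponent of order $k\ln(1+L^2/k)$ in every ambient dimension. There are also sets of radius $L$ with $\Gamma\asymp\ln L$ and $\Gamma_*=L^2$.

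The upper bounds start from the observation that $X_1-W_1\in K$ in \eqref{eq:sfp}. Eldan \cite{Eldan} used the confinement of the F\"ollmer drift to the convex hull of the gradients in his work on measures of low gradient complexity. Coverings of the set of gradients go back to Chatterjee and Dembo \cite{CD} and were used for mixture decompositions by Austin \cite{Austin}. These are structural results and do not provide a sampler. We combine the observation with the duality theorem for metric entropy of Artstein, Milman and Szarek \cite{AMS}, and with the argument of Kuelbs and Li \cite{KL} that relates entropy to Gaussian small balls. The main new step concerns unknown $K$. We show that if a heavy mode lies far from the convex hull of the gradients found so far, then a query at a suitable temperature reveals a substantially new gradient with probability $e^{-\mathcal O(\Gamma_*)}$. This can happen at most $e^{\Gamma_*}$ times.

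The radii $r_e$ and $r_w$ also appear in Mourtada's analysis of universal coding for Gaussian models \cite{Mourtada}. On the algorithmic side, gradient-based dimension reduction \cite{ZCLSM} and incrementally built mixture proposals \cite{RB} are established practical ideas. Guarantees for particular multimodal families include those for mixtures of Gaussian translates \cite{GLR} and for approximately low-rank Ising models \cite{KLR}. Query bounds under smoothness assumptions, which are exponential in $d$, are given in \cite{HB,HZ}. The closest earlier result is \cite{VN}. For Euclidean balls in high dimension it is sharper than ours, both in the constant of the exponent and in the dependence on $\epsilon$. One of our two lower bounds adapts its construction of a hidden cap with a radial cutoff.

Section \ref{sec:sfp} describes the class of targets and the query model. Section \ref{sec:main} presents the samplers and the main results. Section \ref{sec:prelim} collects preliminary estimates, and Section \ref{sec:proofs} proves the main theorems. Section \ref{sec:examples} computes the exponents in four examples, and Section \ref{sec:conclusion} lists open questions. The auxiliary proofs are in the appendices.

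\section{Schr\"odinger-F\"ollmer diffusion with drift in a convex set}\label{sec:sfp}

\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $B$ for the closed unit ball of $\R^d$, and $\#S$ for the cardinality of $S$. Let $\gamma_a=\mathcal N(a,\mathbf I_d)$ and $\gamma=\gamma_0$, and let $\xi,\xi'$ be independent vectors with law $\gamma$. We use the normalization $\|\nu-\nu'\|_\TV=\sup_E|\nu(E)-\nu'(E)|$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

A set $K\subset\R^d$ is called \emph{admissible} if it is nonempty, compact and convex, and $K=-K$. For such a set, put
\[
\|x\|_K=\max_{a\in K}\langle a,x\rangle,\qquad D(K)=\max_{a\in K}|a|,\qquad w(K)=\E\|\xi\|_K .
\]
Every seminorm on $\R^d$ has the form $\|\cdot\|_K$. Let $N(K,r)$ be the least number of closed Euclidean balls of radius $r$ that cover $K$. Their centers can be taken in $K$, by projecting them onto $K$. The Euclidean projection $\pi_P$ onto a compact convex set $P$ satisfies
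\begin{equation}\label{eq:proj}
\langle a-\pi_P(x),\,x-\pi_P(x)\rangle\le0,\qquad a\in P,\ x\in\R^d.
\end{equation}

We use three standard Gaussian facts \cite{Bogachev,LT}. If $\psi$ is $L$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{eq:conc}
\PP\big(\pm(\psi(\xi)-\E\psi(\xi))\ge t\big)\le e^{-t^2/(2L^2)},\qquad t\ge0.
\end{equation}
If $E$ is closed, convex and symmetric, the Cameron-Martin formula and Anderson's inequality give
\begin{equation}\label{eq:shift}
e^{-|y|^2/2}\gamma(E)\le\gamma(E+y)\le\gamma(E),\qquad y\in\R^d.
\end{equation}
Finally, Sudakov's inequality states that $r\sqrt{\ln N(K,r)}\le Cw(K)$ for all $r>0$.

\subsection{The Schr\"odinger-F\"ollmer process}
The only condition on the target is the following.

\begin{assumption}\label{ass}
The target is $\mu_F=Z^{-1}e^F\gamma$, where $Z=\int e^F\dd\gamma$ and, for an admissible set $K$, the function $F$ belongs to
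\[
\F(K):=\{F\in C^1(\R^d):\ \nabla F(x)\in K\text{ for all }x\in\R^d\}.
\]
\end{assumption}

A $C^1$ function belongs to $\F(K)$ if and only if $|F(x)-F(y)|\le\|x-y\|_K$ for all $x,y$. Put $g=e^F/Z$ and $Q_tg(x)=\E g(x+\sqrt t\,\xi)$. The next proposition is classical (see \cite{Follmer,Lehec,Eldan}), and its short proof is recalled in Appendix \ref{app:coupling}.

\begin{prop}\label{prop:coupling}
Let Assumption \ref{ass} hold. Then the drift $f$ in \eqref{eq:sfp} takes its values in $K$, and there are random vectors $X,W,A$ on one probability space with
\begin{equation}\label{eq:coupling}
X=W+A,\qquad X\sim\mu_F,\qquad W\sim\gamma,\qquad A\in K\ \text{ a.s.}
\end{equation}
\end{prop}

The vectors $W$ and $A$ are in general dependent. Since $f(\cdot,1)=\nabla F$, Assumption \ref{ass} says precisely that the drift lies in $K$. Any known nondegenerate Gaussian reference reduces to $\gamma$ by an affine change of variables. In particular, the hypotheses of \cite{WZ2} at temperature $\beta$, with density ratio $L_g$-Lipschitz and at least $\rho$, imply Assumption \ref{ass} with $K=(\sqrt\beta L_g/\rho)B$ after the scaling $x\mapsto x/\sqrt\beta$.

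\subsection{Query complexity}
A query at $x$ returns $F(x)$ and $\nabla F(x)$. For a class $\F$, let $\Q_\epsilon(\F)$ be the least $n$ for which some randomized adaptive algorithm makes at most $n$ queries and, for every $F\in\F$, returns a point whose law is within $\epsilon$ of $\mu_F$ in total variation. Only queries are counted. We study $\F(K)$ and the larger class
\[
\F_*(K):=\bigcup_{U\in O(d)}\F(UK),
\]
for which the shape of the drift range is known but its orientation is not.

\begin{defn}\label{def:radii}
For an admissible set $K$, let
\[
r_e(K)=\inf\{r\ge1:\ \ln N(K,r)\le r^2\},\qquad
r_w(K)=\inf\{r\ge1:\ w(K\cap rB)\le r^2\},
\]
and
\[
\Gamma(K)=r_e(K)^2,\qquad \Gamma_*(K)=\max\big\{r_e(K),\min\{r_w(K),D(K)\}\big\}^2 .
\]
The capacity $\Capa(K)$ is the supremum of the mutual information between $Y$ and $Y+\xi$, over all $K$-valued random vectors $Y$ independent of $\xi$.
\end{defn}

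By compactness, $N(K,\cdot)$ is nonincreasing and right-continuous. By convexity, $r\mapsto w(K\cap rB)/r$ is nonincreasing and continuous. Hence the inequality defining $r_e$ holds for all $r\ge r_e$ and fails for $1\le r<r_e$, and likewise for $r_w$.

\section{Samplers and their query complexity}\label{sec:main}
\noindent
Both samplers end with the same step. For a finite set $S\subset\R^d$, define
\[
q_S=\frac1{\#S}\sum_{a\in S}\gamma_a,\qquad
\omega_S(x)=\frac{e^{F(x)}}{\sum_{a\in S}e^{\langle a,x\rangle-|a|^2/2}}\ \propto\ \frac{\mathrm d\mu_F}{\mathrm dq_S}(x).
\]
Draw $Y_0,\dots,Y_M$ independently from $q_S$, set $\hat X_0=Y_0$, and for $k=1,\dots,M$ let
\begin{equation}\label{eq:imh}
\hat X_k=\begin{cases}Y_k&\text{with probability }\min\{1,\omega_S(Y_k)/\omega_S(\hat X_{k-1})\},\\ \hat X_{k-1}&\text{otherwise.}\end{cases}
\end{equation}
This is the independence Metropolis algorithm. It uses $M+1$ values of $F$ and outputs $\hat X_M$. What remains is to choose $S$.

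\subsection{Sampler with known drift range}

\begin{thm}[Main result: complexity with known drift range]\label{thm:known}
Let $K\subset\R^d$ be admissible, $\Gamma=\Gamma(K)$ and $\epsilon\in(0,1/4]$. Then $\Gamma\asymp1+\Capa(K)$ and
\begin{equation}\label{eq:known}
c\,e^{c\Gamma}-1\ \le\ \Q_\epsilon(\F(K))\ \le\ \exp\Big(C\Gamma+C\sqrt{\Gamma\ln(1/\epsilon)}\Big).
\end{equation}
The upper bound is attained by \eqref{eq:imh} with a set $S\subset K$ that depends only on $K$ and satisfies
\begin{equation}\label{eq:renyi}
\frac1p\ln\int\Big(\frac{\mathrm d\mu_F}{\mathrm dq_S}\Big)^p\dd\mu_F\le C(1+p)\Gamma\qquad\text{for all }p>0,\ F\in\F(K).
\end{equation}
\end{thm}

Thus, at fixed accuracy, a sequence of classes $\F(K_n)$ can be sampled with a number of queries polynomial in $n$ if and only if $\Capa(K_n)=\mathcal O(\ln n)$. Moreover, when $K$ is known, adaptivity and gradients give at most a polynomial improvement over nonadaptive value queries.

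\subsection{Sampler with unknown drift range}
When $K$ is unknown, $S$ has to be learned. The following procedure has a parameter $r\ge1$ and two budgets $T,M\in\mathbb N$.

\medskip\noindent\textbf{Sampler with random temperatures.} Set $S_0=\{0\}$. For $k=0,\dots,T-1$, perform the following \emph{trial}.
\begin{enumerate}
\item Choose $a$ uniformly from $S_k$. Draw $v>0$ with density $(1+v)^{-2}$, and set the temperature $\beta=1+v^2$.
\item Draw $x\sim\mathcal N(a,\beta\,\mathbf I_d)$. Compute the two candidates $\nabla F(x)$ and $\pi_{\conv(S_k)}(x)$.
\item If a candidate is at distance greater than $2r$ from $S_k$, obtain $S_{k+1}$ by adding the first such candidate to $S_k$. Otherwise set $S_{k+1}=S_k$.
\end{enumerate}
Then run \eqref{eq:imh} with $S=S_T$ and output $\hat X_M$.

\begin{thm}[Main result: complexity with unknown drift range]\label{thm:unknown}
Let $K\subset\R^d$ be admissible, $\Gamma_*=\Gamma_*(K)$ and $\epsilon\in(0,1/4]$.
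\begin{enumerate}
\item[(a)] There is a universal constant $C_*$ with the following property. If $r^2\ge\Gamma_*$ and
\[
T,M\ge\exp\Big(C_*r^2+C_*r\sqrt{\ln(1/\epsilon)}\Big),
\]
then the sampler with random temperatures satisfies $\|\Law(\hat X_M)-\mu_F\|_\TV\le\epsilon$ for every $F\in\F_*(K)$.
\item[(b)] We have
\begin{equation}\label{eq:unknown}
c\,e^{c\Gamma_*}-1\ \le\ \Q_\epsilon(\F_*(K))\ \le\ \exp\Big(C\Gamma_*+C\sqrt{\Gamma_*\ln(1/\epsilon)}\Big).
\end{equation}
\end{enumerate}
\end{thm}

The sampler makes $T+M+1$ queries, and its other costs are explicit. Under the hypothesis of (a), the sets $S_k$ have at most $e^{r^2}$ points. A trial therefore needs $\mathcal O(de^{r^2})$ arithmetic operations and one convex quadratic program in at most $e^{r^2}$ variables. By (b), knowing the exact shape of $K$, rather than the single number $\Gamma_*$, gives at most a polynomial improvement at fixed accuracy.

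One consequence is an algorithmic counterpart of the theory in \cite{Eldan}.

\begin{prop}\label{prop:width}
Every admissible $K$ satisfies $\Gamma_*(K)\le C(1+w(K))$. Consequently, given $w\ge1$ and $\epsilon\in(0,1/4]$, one algorithm samples $\mu_F$ to accuracy $\epsilon$ with at most $\exp(Cw+C\sqrt{w\ln(1/\epsilon)})$ queries, for every $F\in C^1(\R^d)$ with
\[
\E\sup_{x\in\R^d}\langle\nabla F(x),\xi\rangle\le w .
\]
\end{prop}

The next proposition explains why the sampler uses unbounded temperatures. Both propositions are proved in Appendix \ref{app:props}.

\begin{prop}\label{prop:temp}
Let $K$ be admissible, with $D=D(K)$ larger than a universal constant, and let $\beta\ge1$. Suppose that an algorithm with at most $n$ queries has accuracy $1/4$ on $\F_*(K)$, and that on the input $F=0$ all its queries lie in $\sqrt{\beta d}\,B$. Then $n\ge\frac14e^{D^2/(32\beta)}$.
\end{prop}

\section{Preliminary results}\label{sec:prelim}

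\subsection{Entropy duality and small balls}
We use the following theorem of Artstein, Milman and Szarek \cite[Theorem 1]{AMS}.

\begin{thm}[Duality of metric entropy]\label{thm:AMS}
There is a universal constant $c_0\ge1$ such that, for every $d$ and every admissible $K\subset\R^d$, the ball $B$ is covered by at most $N(K,1)^{c_0}$ translates of $\{x:\|x\|_K\le c_0\}$.
\end{thm}

The theorem is stated in \cite{AMS} for $K$ with nonempty interior. The general case follows by applying it in the linear span of $K$, since $\|\cdot\|_K$ vanishes on the orthogonal complement. From now on, we fix
\[
\kappa=2c_0+2.
\]
We also need the identity
\begin{equation}\label{eq:infconv}
\|x\|_{K\cap rB}=\min_{x=y+z}\big(r|y|+\|z\|_K\big).
\end{equation}
It follows from the minimax theorem, because $\inf_y(r|y|-\langle a,y\rangle)$ is $0$ for $|a|\le r$ and $-\infty$ otherwise.

\begin{lem}\label{lem:geometry}
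Let $K$ be admissible and $r\ge r_e(K)$.
\begin{enumerate}
\item[(a)] We have $D(K)\le e^{2r^2}$.
\item[(b)] There is $S\subset K$ with $\ln\#S\le\kappa r^2$ and $\min_{b\in S}\|a-b\|_K\le\kappa r^2$ for all $a\in K$.
\item[(c)] If also $r\ge r_w(K)$, then
\begin{equation}\label{eq:smallball}
\PP\big(\|\xi-y\|_K\le\kappa r^2\big)\ge e^{-\kappa r^2-|y|^2/2}\qquad\text{for all }y\in\R^d.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The set $K$ contains a segment of length $2D(K)$, so $D(K)/r\le N(K,r)\le e^{r^2}$. This gives (a). Apply Theorem \ref{thm:AMS} to $K/r$ and rescale. For each $t>0$, we obtain that
\begin{equation}\label{eq:dualcover}
tB\text{ is covered by at most }e^{c_0r^2}\text{ translates of }\{x:\|x\|_K\le c_0rt\}.
\end{equation}

For (b), cover $K$ by at most $e^{r^2}$ balls of radius $r$, and cover each ball using \eqref{eq:dualcover} with $t=r$. Choose one point of $K$ in each translate that meets $K$. This gives at most $e^{(c_0+1)r^2}$ points, and each translate has $\|\cdot\|_K$-diameter at most $2c_0r^2$.

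For (c), Markov's inequality gives $\|\xi\|_{K\cap rB}\le2r^2$ with probability at least $1/2$. On this event, $\xi\in2rB+\{z:\|z\|_K\le2r^2\}$ by \eqref{eq:infconv}. By \eqref{eq:dualcover} with $t=2r$, this set is covered by at most $e^{c_0r^2}$ translates of $E=\{x:\|x\|_K\le\kappa r^2\}$. The upper bound in \eqref{eq:shift} yields $\gamma(E)\ge\frac12e^{-c_0r^2}\ge e^{-\kappa r^2}$. The lower bound in \eqref{eq:shift} then gives \eqref{eq:smallball}.
\end{proof}

\subsection{Gaussian mixtures as proposals}
Let $F\in\F(K)$ and $\mu=\mu_F$. Put $\varphi(x)=F(x)-|x|^2/2-\ln Z$ and
\begin{equation}\label{eq:ell}
\ell_a(x):=\ln\frac{\mathrm d\mu}{\mathrm d\gamma_a}(x)=F(x)-\langle a,x\rangle+\tfrac12|a|^2-\ln Z=\varphi(x)+\tfrac12|x-a|^2 .
\end{equation}
For $a\in K$ and finite $S$, we have
\begin{equation}\label{eq:ellfacts}
|\ell_a(x)-\ell_a(y)|\le2\|x-y\|_K,\qquad \ln\frac{\mathrm d\mu}{\mathrm dq_S}\le\ln\#S+\min_{b\in S}\ell_b .
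\end{equation}
The next lemma shows that a net of $K$, taken in the seminorm that $K$ itself defines, gives a proposal for the whole class.

\begin{lem}\label{lem:mixture}
Let $S\subset K$ be finite and let $s>0$ satisfy $\min_{b\in S}\|a-b\|_K\le s$ for all $a\in K$. Let $F\in\F(K)$ and $\Lambda=\ln(\mathrm d\mu/\mathrm dq_S)$. Then, for all $p,t>0$,
\begin{gather}
\frac1p\ln\int e^{p\Lambda}\dd\mu\le2\ln\#S+(2p+4)s,\label{eq:moment}\\
\mu\big(\Lambda>2\ln\#S+4s+t\big)\le e^{-t^2/(8s)}.\label{eq:tail}
\end{gather}
\end{lem}

\begin{proof}
The gradient of $\Lambda$ is $\nabla F$ minus a convex combination of points of $S$. Hence $F+p\Lambda\in\F((2p+1)K)$. Let $\nu=\mu_{F+p\Lambda}$, which is proportional to $e^{p\Lambda}\mu$. Since $\KL(\nu\|\mu)\ge0$,
\begin{equation}\label{eq:tilt}
\frac1p\ln\int e^{p\Lambda}\dd\mu\le\int\Lambda\dd\nu=\E\Lambda(W+A).
\end{equation}
Here $W\sim\gamma$ and $A\in(2p+1)K$ are given by Proposition \ref{prop:coupling} applied to $\nu$.

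Let $a=\pi_K(A)$ and choose $b\in S$ with $\|a-b\|_K\le s$. By \eqref{eq:proj}, $\|A-a\|_K=\langle a,A-a\rangle$. Since $A-a\in(2p+2)K$, it follows that
\[
\ell_b(W+A)-\ell_b(W+a)\le\|A-a\|_K-\langle b,A-a\rangle=\langle a-b,A-a\rangle\le(2p+2)s .
\]
By \eqref{eq:ellfacts}, also $\ell_b(W+a)\le\ell_b(W+b)+2s$. Therefore
\[
\Lambda(W+A)\le\ln\#S+(2p+4)s+\max_{b\in S}\ell_b(W+b).
\]
The right-hand side no longer involves $A$. For each fixed $b$, we have $W+b\sim\gamma_b$, so $\E e^{\ell_b(W+b)}=1$. Jensen's inequality gives $\E\max_b\ell_b(W+b)\le\ln\#S$. Together with \eqref{eq:tilt}, this proves \eqref{eq:moment}. Markov's inequality with $p=t/(4s)$ gives \eqref{eq:tail}.
\end{proof}

Tail bounds of this kind control the algorithm \eqref{eq:imh}. The following truncated form of the bound of Mengersen and Tweedie \cite{MT} is proved in Appendix \ref{app:lemmas}.

\begin{lem}\label{lem:imh}
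Let $\epsilon\in(0,1/4]$ and $H\ge1$, and suppose that $\mu(\mathrm d\mu/\mathrm dq_S>H)\le\epsilon^4$. Then $\|\Law(\hat X_M)-\mu\|_\TV\le\epsilon/2$ for all $M\ge2H\ln(4/\epsilon)$.
\end{lem}

\subsection{Hidden modes}
The lower bounds use a standard indistinguishability argument, also proved in Appendix \ref{app:lemmas}.

\begin{lem}\label{lem:hide}
Let $K$ be admissible with $D=D(K)>0$, and let $\F$ be $\F(K)$ or $\F_*(K)$. Call a function \emph{feasible} if it is $1$-Lipschitz for $\|\cdot\|_K$ in the first case, and for some $\|\cdot\|_{UK}$ with $U\in O(d)$ in the second. Let $F_0$ be feasible, and let $G$ be a random function that is $D$-Lipschitz for the Euclidean norm. Put
\[
F_G=F_0+(G-1)_+,\qquad E_G=\{x:G(x)>0\}.
\]
Suppose that, almost surely, $F_G$ is feasible and $\mu_{F_G}(E_G)\ge15/16$. If $\PP(x\in E_G)\le\alpha$ for every $x\in\R^d$, then $\Q_{1/4}(\F)+1\ge1/(2\alpha)$.
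\end{lem}

\section{Proof of Theorem \ref{thm:known} and Theorem \ref{thm:unknown}}\label{sec:proofs}
\noindent
Throughout this section, for $r\ge1$ we write
\[
u=\sqrt{\ln(1/\epsilon)}>1,\qquad \tau=r^2+ru .
\]
Constants and fixed powers of $r$ and $u$ are bounded by $e^{C\tau}$. For the lower bounds, it suffices to treat $\epsilon=1/4$. We may also assume that the relevant radius exceeds a universal constant, since otherwise the bounds hold trivially for small $c$.

\subsection{Proof of Theorem \ref{thm:known}}

\textbf{Upper bound.} Take $r=r_e(K)$ and the set $S$ of Lemma \ref{lem:geometry}(b). Lemma \ref{lem:mixture} with $s=\kappa r^2$ gives \eqref{eq:renyi}. With $t=u\sqrt{32s}$, it also gives $\mu(\mathrm d\mu/\mathrm dq_S>e^{C\tau})\le\epsilon^4$. Lemma \ref{lem:imh} yields the upper bound in \eqref{eq:known}.

\medskip\noindent\textbf{Lower bound.} Let $t=r_e(K)/2\ge1$ and $\delta=t/3$. Then $N(K,t)>e^{t^2}$, so a maximal $t$-separated subset of $K$ has more than $e^{t^2}$ points. We can therefore choose
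\[
a_1,\dots,a_n\in K/3,\qquad n=\lceil e^{\delta^2/64}\rceil,\qquad |a_i-a_j|\ge\delta\quad(i\ne j).
\]
Define
\[
\lambda_i(x)=\langle a_i,x\rangle-\tfrac12|a_i|^2,\qquad F_0=\max_i\lambda_i,\qquad G_j=\lambda_j-\max_{i\ne j}\lambda_i .
\]
With respect to $\|\cdot\|_K$, the function $F_0$ is $\frac13$-Lipschitz and $G_j$ is $\frac23$-Lipschitz. Hence $F_j=F_0+(G_j-1)_+$ is feasible. The sets $E_j=\{G_j>0\}$ are pairwise disjoint.

Under $\gamma_{a_j}$, the variable $\lambda_j-\lambda_i$ is Gaussian with mean $|a_i-a_j|^2/2$ and variance $|a_i-a_j|^2$. For large $\delta$, a union bound gives
\begin{equation}\label{eq:decode}
\gamma_{a_j}\big(G_j<\delta^2/4\big)\le ne^{-\delta^2/32}\le\tfrac12 .
\end{equation}
Since $e^{\lambda_i}\gamma=\gamma_{a_i}$, we obtain
\[
\int_{E_j}e^{F_j}\dd\gamma\ge\tfrac12e^{\delta^2/4-1},\qquad \int_{E_j^c}e^{F_j}\dd\gamma\le\int e^{F_0}\dd\gamma\le n .
\]
Thus $\mu_{F_j}(E_j)\ge15/16$ for large $\delta$. Apply Lemma \ref{lem:hide} with $G=G_j$ for a uniformly random index $j$, and $\alpha=1/n$. It gives $\Q_{1/4}(\F(K))+1\ge n/2\ge c\,e^{c\Gamma}$.

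\medskip\noindent\textbf{Comparison with the capacity.} This comparison is known (see \cite{Mourtada}) and follows at once from the above. Let $Y$ be uniform on $\{a_1,\dots,a_n\}$. By \eqref{eq:decode}, $Y$ is recovered from $Y+\xi$ with probability at least $1/2$. Fano's inequality gives $\Capa(K)\ge\frac12\ln n-\ln2$, and hence $1+\Capa(K)\ge c\Gamma$. Conversely, let $S$ be the set of centers of an optimal covering of $K$ at radius $r_e$. Then
\[
\Capa(K)\le\sup_{a\in K}\KL(\gamma_a\|q_S)\le\ln\#S+\tfrac12r_e^2\le\tfrac32\Gamma .
\]
This completes the proof of Theorem \ref{thm:known}. \qed

\subsection{Proof of Theorem \ref{thm:unknown}(a)}
The quantity $\Gamma_*$ is invariant under rotations, and the sampler does not use $K$. We may therefore assume $F\in\F(K)$. Write $D=D(K)$ and $\mu=\mu_F$. By induction, each $S_k$ is a subset of $K$ that contains $0$ and has pairwise distances greater than $2r$. Hence
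\begin{equation}\label{eq:size}
\#S_k\le N(K,r)\le e^{r^2}.
\end{equation}

If $r\ge D$, no candidate is ever added, and $S_T=\{0\}$. Lemma \ref{lem:mixture} then applies with $s=r^2$, and Lemma \ref{lem:imh} gives the claim. We assume from now on that $r<D$. Since $r^2\ge\Gamma_*$, this implies $r\ge\max\{r_e,r_w\}$, so all parts of Lemma \ref{lem:geometry} apply. Put
\[
\varrho=r+4u,\qquad R=D+\varrho\le e^{C\tau}.
\]

Let $S$ be a possible value of $S_k$, and let $p(S)$ be the probability that one trial started from $S$ adds a point. Call $S$ \emph{saturated} if
\[
p(S)<e^{-C_1\tau}.
\]
Here $C_1$ is a universal constant, chosen larger than the constants in the lower bounds on $p(S)$ in Steps 1 and 2. Those constants do not depend on $C_1$. In Steps 1--3, we fix a saturated set $S$ and write $P=\conv(S)\subset K$.

\medskip\noindent\textbf{Step 1: $S$ is a net of its convex hull.} We claim that
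\begin{equation}\label{eq:net}
\dist(y,S)\le16\kappa r\qquad\text{for all }y\in P.
\end{equation}
Suppose instead that $y\in P$ and $\Delta:=\dist(y,S)>16\kappa r$. Let $a\in S$ be nearest to $y$, and note that $\Delta\le D$ since $0\in S$.

Consider the event that the trial selects $a$ and that $v\in[\Delta/r,\Delta/r+1]$. Its probability is at least $e^{-r^2}(2+D)^{-2}$. On this event, $\Delta/r\le\sqrt\beta\le2\Delta/r$. Write the query point as $x=a+\sqrt\beta\,\xi$, and apply \eqref{eq:smallball} to the vector $(y-a)/\sqrt\beta$, whose length is at most $r$. With conditional probability at least $e^{-(\kappa+1/2)r^2}$, we get
\[
\|x-y\|_K\le\kappa r^2\sqrt\beta\le2\kappa r\Delta .
\]
In that case, \eqref{eq:proj} and $\pi_P(x)-y\in2K$ give
\[
|\pi_P(x)-y|^2\le\langle\pi_P(x)-y,\,x-y\rangle\le2\|x-y\|_K\le4\kappa r\Delta<\Delta^2/4 .
\]
Thus $\dist(\pi_P(x),S)>\Delta/2>2r$, and the trial adds a point. Since $D\le e^{2r^2}$, we conclude that $p(S)\ge e^{-C\tau}$. This contradicts saturation and proves \eqref{eq:net}.

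\medskip\noindent\textbf{Step 2: $S$ controls the growth of $F$ away from $P$.} We claim that
\begin{equation}\label{eq:growth}
F(y+h)-F(y)\le\max_{a\in S}\langle a,h\rangle+(4\kappa+3)\,r(|h|+r)\qquad\text{for all }y\in P,\ |h|\le R .
\end{equation}
Suppose that \eqref{eq:growth} fails for some $y$ and $h$. Put
\[
m=\max_{a\in S}\langle a,h\rangle\ge0,\qquad \sigma=1+|h|/r,
\]
so that $r(|h|+r)=r^2\sigma$ and $|h|\le r\sigma$. By Step 1, there is $a\in S$ with $|y-a|\le16\kappa r$. If the trial selects $a$, its query point can be realized as
\[
x_v=a+\xi'+v\xi,
\]
with $\xi,\xi',v$ independent, because $\beta=1+v^2$. Varying the temperature thus moves the query point along a line. By \eqref{eq:smallball} and independence, the event
\[
\mathcal E=\big\{\|a+\xi'-y\|_K\le\kappa r^2\big\}\cap\big\{\|\sigma\xi-h\|_K\le\kappa r^2\sigma\big\}
\]
has probability at least $e^{-Cr^2}$.

Fix $(\xi,\xi')$ in $\mathcal E$, and let $\bar a=\sigma^{-1}\int_0^\sigma\nabla F(x_v)\dd v$, which belongs to $K$. We have $\|x_0-y\|_K\le\kappa r^2\sigma$ and $\|x_\sigma-y-h\|_K\le2\kappa r^2\sigma$. Hence
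\begin{align}
\langle\bar a,h\rangle&\ge\langle\bar a,\sigma\xi\rangle-\kappa r^2\sigma=F(x_\sigma)-F(x_0)-\kappa r^2\sigma\notag\\
&\ge F(y+h)-F(y)-4\kappa r^2\sigma>m+3r^2\sigma.\label{eq:avg}
\end{align}
Let $J=\{v\in[0,\sigma]:\dist(\nabla F(x_v),S)>2r\}$, and let $|J|$ be its Lebesgue measure. For $v\in[0,\sigma]\setminus J$,
\[
\langle\nabla F(x_v),h\rangle\le m+2r|h|\le m+2r^2\sigma .
\]
For $v\in J$, the same inner product is at most $D|h|\le Dr\sigma$. Averaging over $v$ and comparing with \eqref{eq:avg}, we find
\[
m+3r^2\sigma<m+2r^2\sigma+|J|\,Dr,
\]
so that $|J|>r\sigma/D\ge1/D$.

The trial adds a point whenever $v\in J$. On $[0,\sigma]$, the density of $v$ is at least $(2+R)^{-2}$. By Fubini's theorem,
\[
p(S)\ge e^{-r^2}\,\PP(\mathcal E)\,D^{-1}(2+R)^{-2}\ge e^{-C\tau}.
\]
This contradicts saturation and proves \eqref{eq:growth}.

\medskip\noindent\textbf{Step 3: $S$ accounts for almost all the mass of $\mu$.} We claim that
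\begin{equation}\label{eq:cover}
\mu\Big(\min_{a\in S}\ell_a>Cr\varrho\Big)\le\epsilon^4 .
\end{equation}
We first bound $\varphi$. For $y\in K$, \eqref{eq:ellfacts} and \eqref{eq:smallball} give
\[
1=\E e^{\ell_y(y+\xi)}\ge e^{\ell_y(y)-2\kappa r^2}e^{-\kappa r^2},
\]
so $\ell_y(y)\le3\kappa r^2$. Now let $|b|\le R$, and put $y=\pi_P(b)$, $h=b-y$ and $\Delta=|h|=\dist(b,P)$. Since $0\in P$, we have $\Delta\le R$. By \eqref{eq:proj}, $\max_{a\in S}\langle a,h\rangle\le\langle y,h\rangle$. Thus \eqref{eq:growth} gives $\ell_y(b)\le\ell_y(y)+(4\kappa+3)r(\Delta+r)$. In view of \eqref{eq:ell},
\begin{equation}\label{eq:envelope}
\varphi(b)\le-\tfrac12\Delta^2+Cr(\Delta+r),\qquad\text{where }\Delta=\dist(b,P),\ |b|\le R.
\end{equation}

A sample from $\mu$ typically has length of order at least $\sqrt d$, so we do not apply \eqref{eq:envelope} to the sample itself. We first remove a component that is small in $\|\cdot\|_K$. Let $X=W+A$ be as in \eqref{eq:coupling}. Let $S'\subset K$ be the set of centers of a covering of $K$ by at most $e^{r^2}$ balls of radius $r$. The set $S'$ is used only in the analysis. Consider the events
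\[
\mathcal E_1=\big\{\|W\|_{K\cap rB}\le r\varrho\big\},\qquad
\mathcal E_2=\big\{\ell_{a'}(X)\ge-r^2-8u^2\text{ for all }a'\in S'\big\}.
\]
The function $\|\cdot\|_{K\cap rB}$ is $r$-Lipschitz with Gaussian mean at most $r^2$, so $\PP(\mathcal E_1^c)\le e^{-8u^2}=\epsilon^8$ by \eqref{eq:conc}. Since $\E e^{-\ell_{a'}(X)}=1$, Markov's inequality and a union bound give $\PP(\mathcal E_2^c)\le\epsilon^8$.

Assume that both events occur. By \eqref{eq:infconv}, we can write $W=z'+z$ with $|z'|\le\varrho$ and $\|z\|_K\le r\varrho$. Put $b=A+z'$. Then
\[
|b|\le R,\qquad \|X-b\|_K\le r\varrho .
\]
Choose $a'\in S'$ with $|A-a'|\le r$, so that $|b-a'|\le2\varrho$. By \eqref{eq:ell} and \eqref{eq:ellfacts},
\[
\varphi(b)=\ell_{a'}(b)-\tfrac12|b-a'|^2\ge-r^2-8u^2-2r\varrho-2\varrho^2\ge-5\varrho^2 .
\]
Comparing with \eqref{eq:envelope}, we obtain $\Delta=\dist(b,P)\le C\varrho$. By Step 1, there is $a\in S$ with $|b-a|\le\Delta+16\kappa r$. We apply \eqref{eq:envelope} once more, and the terms in $\Delta^2$ cancel:
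\[
\ell_a(X)\le\ell_a(b)+2r\varrho\le-\tfrac12\Delta^2+Cr(\Delta+r)+\tfrac12(\Delta+16\kappa r)^2+2r\varrho\le Cr\varrho .
\]
Since $2\epsilon^8\le\epsilon^4$, this proves \eqref{eq:cover}.

\medskip\noindent\textbf{Step 4: the sampler visits a saturated set.} Let
\[
n_1=\lceil e^{r^2}\rceil,\qquad n_2=\big\lceil e^{C_1\tau}\ln(2n_1/\epsilon)\big\rceil .
\]
For $C_*$ large enough, $n_1n_2\le T$. Divide the first $n_1n_2$ trials into $n_1$ blocks of length $n_2$. By \eqref{eq:size}, fewer than $n_1$ points are ever added, so some block adds no point. Given that a block starts from a set that is not saturated, it adds no point with probability at most
\[
(1-e^{-C_1\tau})^{n_2}\le\frac{\epsilon}{2n_1}.
\]
Therefore, with probability at least $1-\epsilon/2$, some $S_k$ with $k\le T$ is saturated.

On this event, $S_T\supset S_k$, and \eqref{eq:ellfacts} and \eqref{eq:size} give
\[
\ln\frac{\mathrm d\mu}{\mathrm dq_{S_T}}\le r^2+\min_{a\in S_k}\ell_a .
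\]
Since $r\varrho\le4\tau$, \eqref{eq:cover} shows that Lemma \ref{lem:imh} applies with $H=e^{C\tau}$, conditionally on the trials. For $C_*$ large enough, the conditional error is at most $\epsilon/2$. Adding the probability of the complementary event proves part (a). \qed

\subsection{Proof of Theorem \ref{thm:unknown}(b)}
The upper bound is part (a) with $r^2=\Gamma_*$. Since $\F(K)\subset\F_*(K)$, Theorem \ref{thm:known} gives $\Q_{1/4}(\F_*(K))+1\ge c\,e^{cr_e^2}$. It remains to prove
\begin{equation}\label{eq:lower2}
\Q_{1/4}(\F_*(K))+1\ge c\,e^{ct^2},\qquad t:=\tfrac12\min\{r_w(K),D(K)\},
\end{equation}
for large $t$. Put $\psi=\|\cdot\|_{K\cap tB}$ and $\bar w=\E\psi(\xi)$. Then $\psi$ is $t$-Lipschitz, and $\bar w>t^2$ because $1\le t<r_w$. Choose $a\in K$ with $|a|=t$, and define
\[
G(x)=\min\big\{\langle a,x\rangle-t^2/4,\ 4\bar w-\psi(x)\big\},\qquad F=(G-1)_+,\qquad E=\{G>0\}.
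\]
Both $G$ and $F$ are $1$-Lipschitz for $\|\cdot\|_K$. The first term in $G$ hides the set $E$ from queries at low temperature, and the second hides it from queries at high temperature.

We first check that $E$ carries most of the mass. By the Markov and Chebyshev inequalities, for large $t$, with probability at least $1/4$ both $\psi(\xi)\le2\bar w$ and $|\langle a,\xi\rangle|\le t^2/4$ hold. In that case $x=a+\xi$ satisfies $\psi(x)\le3\bar w$, and
\[
4\bar w-\psi(x)\ge t^2\ge\langle a,x\rangle-t^2/4\ge t^2/2 .
\]
So $G(x)=\langle a,x\rangle-t^2/4>0$ on a set of $\gamma_a$-measure at least $1/4$. Consequently,
\[
\int_Ee^F\dd\gamma\ge\tfrac14e^{t^2/4-1},\qquad\int_{E^c}e^F\dd\gamma\le1,
\]
and $\mu_F(E)\ge15/16$ for large $t$.

Next, let $U$ be Haar distributed on $O(d)$ and fix $x\in\R^d$. Then $U^{\mathsf T}x$ has the law of $|x|\theta$, where $\theta=\xi/|\xi|$ is independent of $|\xi|$. Let $m_d$ be the median of $|\xi|$. If $|x|\le8m_d$, then $|x|\theta\in E$ and $|\xi|\ge m_d$ imply $\langle a,\xi\rangle>t^2/32$. If $|x|>8m_d$, then $|x|\theta\in E$ and $|\xi|\le m_d$ imply $\psi(\xi)<\bar w/2$. In both cases, \eqref{eq:conc} gives
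\[
\PP(U^{\mathsf T}x\in E)\le2\max\big\{e^{-t^2/2048},\,e^{-\bar w^2/(8t^2)}\big\}=2e^{-t^2/2048}.
\]
Lemma \ref{lem:hide}, applied with $F_0=0$ and the random function $G(U^{\mathsf T}\cdot)$, proves \eqref{eq:lower2}. This completes the proof of Theorem \ref{thm:unknown}. \qed

\section{Examples}\label{sec:examples}
\noindent
We now compute the exponents for four classes. In each of them the drift has Euclidean radius $L\ge1$, so a bound in terms of the radius alone gives an exponent of order $L^2$.

\subsection{Targets with a few hidden directions}
Let $K$ be a ball of radius $L$ in a $k$-dimensional subspace. Then $\F_*(K)$ consists of the $L$-Lipschitz $C^1$ functions of an unknown $k$-dimensional projection. We have
\[
\Gamma\asymp\Gamma_*\asymp m:=k\ln(1+L^2/k).
\]
Indeed, $N(K,L)=1$ and $(L/r)^k\le N(K,r)\le(1+2L/r)^k$. The upper bounds give $\Gamma\le Cm$. The lower bound and the inequality $\ln(1+y)\le y/\sqrt{1+y}$ give $\ln N(K,r)\ge m/4$ for $r^2\le m$, so $\Gamma\ge m/4$. Finally, $w(K\cap rB)\le r\sqrt k$, so $\min\{r_w,L\}^2\le\min\{k,L^2\}\le Cm$.

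For fixed $k$, the cost is therefore polynomial in $L$, uniformly in $d$. The choice $k=d$ gives the order of the exponent for Euclidean Lipschitz functions in every dimension.

\subsection{Posteriors with a smooth Gaussian prior}
Consider a centered Gaussian prior with covariance eigenvalues $j^{-2\alpha}$, $1\le j\le d$, where $\alpha>1/2$. Let the log-likelihood be any $L$-Lipschitz $C^1$ function. After whitening, $K=\{a:\sum_jj^{2\alpha}a_j^2\le L^2\}$. Put $m=L^{2/(2\alpha+1)}$ and assume $d\ge m$. Then, with constants depending on $\alpha$,
\[
\Gamma\asymp\Gamma_*\asymp L^{2/(2\alpha+1)}.
\]
For the lower bound, $K$ contains a ball of radius $\sqrt m$ and dimension $\lfloor m\rfloor$. For the upper bound, use the classical estimate $\ln N(K,r)\le C_\alpha(L/r)^{1/\alpha}$ \cite{KT}. Splitting the coordinates at $\lfloor m\rfloor$ also gives $w(K\cap rB)\le r\sqrt m+C_\alpha m$. For $\alpha=1$, the spectral decay of Brownian motion, the exponent is of order $L^{2/3}$.

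\subsection{Lipschitz functions in the maximum norm}
Let $K$ be the $\ell_1$ ball of radius $L$ in $\R^k\subset\R^d$, where $k\ge3$ and $\sqrt{\ln k}\le L\le\sqrt k$. Then
\[
\Gamma\asymp\Gamma_*\asymp L\sqrt{\ln k}.
\]
The upper bound follows from Proposition \ref{prop:width}, since $w(K)\le L\sqrt{2\ln(2k)}$. For the lower bound, Sch\"utt's theorem \cite{Schutt} gives $\ln N(K,\eta L)\ge c\eta^{-2}\ln(2k\eta^2)$ for $k^{-1/2}\le\eta\le c$. For large $k$, take $\eta^2$ to be a small multiple of $\sqrt{\ln k}/L$. For bounded $k$ there is nothing to prove.

This class contains the mixtures of Gaussians with identity covariance and means $\pm Le_j$, $j\le k$. Such mixtures can be sampled in polynomial time by simulated tempering \cite{GLR}. The lower bound shows that this depends on the mixture structure, and fails for general targets with the same drift range.

\subsection{The price of an unknown orientation}
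Let $K=\conv(B\cup\{\pm Le_1\})$, with $L\ge2$ and $d\ge4L^4$. The set $K$ contains the segment $[-Le_1,Le_1]$ and lies within distance one of it, so $\Gamma\asymp\ln L$. On the other hand, $w(K\cap rB)\ge\E|\xi|\ge\sqrt d/2\ge L^2$ for all $r\ge1$. Hence $r_w\ge L$, and
\[
\Gamma\asymp\ln L,\qquad\Gamma_*=L^2 .
\]
Knowledge of one direction thus reduces the cost from $e^{\Theta(L^2)}$ to a polynomial in $L$.

\section{Conclusion and future work}\label{sec:conclusion}
\noindent
For targets whose Schr\"odinger-F\"ollmer drift lies in a compact symmetric convex set, the worst-case query complexity at fixed accuracy is determined, up to a polynomial, by the geometry of that set. Capacity governs the cost when the set is known. When its orientation is unknown, a local Gaussian width also matters, and exploration at random temperatures attains the optimal order of the exponent.

Several questions remain. The constants in the exponents pass through Theorem \ref{thm:AMS} and are not sharp, and we do not claim that the dependence on $\epsilon$ is optimal. The sampler for unknown $K$ uses gradients, and we do not know whether values alone give the same dimension-free bound. It would also be useful to relax the constraint $\nabla F\in K$, so as to cover potentials such as the quartic double well considered in \cite{WZ2}.

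\appendix

\section{Proof of Proposition \ref{prop:coupling}}\label{app:coupling}
The functions $g$ and $\nabla g=g\nabla F$ grow at most exponentially. Differentiation under the expectation gives
\[
f(x,t)=\frac{Q_{1-t}(g\nabla F)(x)}{Q_{1-t}g(x)}.
\]
This is an average of values of $\nabla F$, so it lies in $K$.

Let $(X_t)_{t\le1}$ be the coordinate process on Wiener space. By It\^o's formula, the martingale $Q_{1-t}g(X_t)$ is the stochastic exponential of $\int_0^t\langle f(X_s,s),\mathrm dX_s\rangle$. Consider the measure with density $g(X_1)$ with respect to Wiener measure. Under this measure $X_1\sim\mu_F$, and by Girsanov's theorem $W_t=X_t-\int_0^tf(X_s,s)\dd s$ is a Brownian motion. Take $X=X_1$, $W=W_1$ and $A=\int_0^1f(X_s,s)\dd s$. Then $A\in K$, since $K$ is closed and convex. \qed

\section{Proof of Lemma \ref{lem:imh} and Lemma \ref{lem:hide}}\label{app:lemmas}

\noindent\textbf{Proof of Lemma \ref{lem:imh}.}
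The chain \eqref{eq:imh} preserves $\mu$, so its distance to $\mu$ is nonincreasing. We may thus take $M=\lceil2H\ln(4/\epsilon)\rceil$. Let $E=\{\mathrm d\mu/\mathrm dq_S\le H\}$. Then $q_S(E^c)\le\epsilon^4/H$.

Conditionally on $Y_0,\dots,Y_M\in E$, the chain is the independence Metropolis algorithm with proposal $q_S(\cdot\,|E)$ and target $\mu(\cdot\,|E)$. The density ratio of these two measures is at most $2H$. Hence the transition kernel dominates $(2H)^{-1}\mu(\cdot\,|E)$ from every state, and Doeblin's argument applies. Altogether,
\[
\|\Law(\hat X_M)-\mu\|_\TV\le e^{-M/(2H)}+\frac{(M+1)\epsilon^4}H+\epsilon^4\le\frac\epsilon4+\epsilon^4\Big(3+2\ln\frac4\epsilon\Big)\le\frac\epsilon2 ,
\]
where we used $3+2\ln(4/\epsilon)\le4/\epsilon$ and $\epsilon\le1/4$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:hide}.}
Convolve $F_0$ and $F_G$ with a smooth probability density supported in $(4D)^{-1}B$, and call the results $\tilde F_0$ and $\tilde F_G$. Convolution preserves feasibility, so both functions belong to $\F$. Since $|\tilde F_G-F_G|\le1/4$, we have $\mu_{\tilde F_G}(E_G^c)\le e^{1/2}/16\le1/8$. If $x\notin E_G$, then $G\le1/2$ on $x+(2D)^{-1}B$. Hence $\tilde F_G=\tilde F_0$ in a neighborhood of $x$.

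Take an algorithm with $n$ queries and accuracy $1/4$ on $\F$. Run it on $\tilde F_0$ and on $\tilde F_G$ with the same internal randomness. Let $x_1,\dots,x_n$ be the queries and $x_{n+1}$ the output of the first run. These points are independent of $G$. If none of them lies in $E_G$, the two runs coincide, and the output of the second run is outside $E_G$. By accuracy, that output lies in $E_G$ with probability at least $7/8-1/4$. Therefore
\begin{equation}\label{eq:hybrid}
\frac58\le\sum_{i=1}^{n+1}\PP(x_i\in E_G).
\end{equation}
The right-hand side is at most $(n+1)\alpha$, which proves the lemma. \qed

\section{Proof of Proposition \ref{prop:width} and Proposition \ref{prop:temp}}\label{app:props}

\noindent\textbf{Proof of Proposition \ref{prop:width}.}
Let $r^2=C(1+w(K))$ with $C$ large. Then $w(K\cap rB)\le r^2$, and Sudakov's inequality gives $\ln N(K,r)\le r^2$. This proves the first assertion.

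For the second, query $a=\nabla F(0)$ and put $F_1(x)=F(x+a)-\langle a,x\rangle$. If $Y\sim\mu_{F_1}$, then $Y+a\sim\mu_F$, and each query to $F_1$ costs one query to $F$. The set $\nabla F_1(\R^d)=\nabla F(\R^d)-a$ contains $0$ and has Gaussian width at most $w$. It is therefore bounded, and its closed symmetric convex hull $K$ satisfies $w(K)\le2w$. Apply Theorem \ref{thm:unknown}(a) to $F_1$ with $r^2=Cw$. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:temp}.}
Choose $a\in K$ with $|a|=D$, and let $U$ be Haar distributed on $O(d)$. Put $F_0=0$ and $G(x)=\langle Ua,x\rangle-D^2/4$. Then $\int e^{F_G}\dd\gamma\ge e^{D^2/4-1}$, while the integral over $E_G^c$ is at most one. For large $D$, we thus have $\mu_{F_G}(E_G)\ge15/16$, and \eqref{eq:hybrid} holds with $\tilde F_0=0$.

On the input $F=0$, the output law is within $1/4$ of $\gamma$. Hence
\[
\PP(x_{n+1}\in E_G)\le\tfrac14+e^{-D^2/32}\le\tfrac38
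\]
for large $D$. For $i\le n$, we have $|x_i|\le\sqrt{\beta d}$. A uniform unit vector $\theta$ satisfies $\PP(\theta_1>s)\le e^{-ds^2/2}$ \cite[Lemma 2.2]{Ball}, so $\PP(x_i\in E_G)\le e^{-D^2/(32\beta)}$. Substituting in \eqref{eq:hybrid} gives $ne^{-D^2/(32\beta)}\ge1/4$. \qed

\end{document}
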